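\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,xspace}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetKwFor{ParFor}{for}{do in parallel}{end}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\tomita}{\texttt{TTT}\xspace}
\newcommand{\partomita}{\texttt{ParTTT}\xspace}
\newcommand{\cand}{\mathtt{cand}}
\newcommand{\fini}{\mathtt{fini}}
\newcommand{\pivot}{\mathtt{pivot}}
\newcommand{\ext}{\mathtt{ext}}

\begin{document}
\title{A Short Proof of the Work and Depth Bounds for Parallel Maximal Clique Enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short analysis of \partomita, the shared-memory algorithm of Das, Sanei-Mehri, and Tirthapura for Maximal Clique Enumeration (MCE). Their main result is that \partomita has work $O(3^{n/3})$ and depth $O(M\log n)$ on an $n$-vertex graph whose largest clique has size $M$. Cliques are reported in a shared tree form, since writing each one out in full can by itself exceed this work. The published proof imports its key estimate from Tomita, Tanaka, and Takahashi. We replace that estimate by a count: at most $3^{(n-j)/3}$ recursive calls have $j$ vertices left. The resulting proof (1)~consists of a three-line induction and a convergent series, (2)~uses no earlier result about cliques, and (3)~applies whenever the work of a single call is polynomial in the number of vertices it has left.
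\end{abstract}

\section{Introduction}
\label{sec:intro}

We revisit Maximal Clique Enumeration (MCE), the task of listing every clique of a graph that lies in no larger clique. An $n$-vertex graph may have $3^{n/3}$ such cliques~\cite{MM65}. Tomita, Tanaka, and Takahashi~\cite{TTT06} showed that backtracking with a suitable pivot, an algorithm we call \tomita, finds them all in time $O(3^{n/3})$, with output in tree form. Das, Sanei-Mehri, and Tirthapura~\cite{DST18} turned \tomita into a shared-memory algorithm, \partomita. Their main theoretical result~\cite[Lemma~2]{DST18} is that it has work $O(3^{n/3})$ and depth $O(M\log n)$, where $M$ is the size of a largest clique.

The difficult part is the absence of any polynomial factor in the work. Multiplying the number of recursive calls by the largest cost of a call gives only $O(n^2 3^{n/3})$. For the sharp bound, Das et al.\ appeal to Lemma~2 and Theorem~3 of~\cite{TTT06}, which set up and solve a recurrence of the form
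\[
T(s)\le \max_{1\le\kappa\le s}\kappa\,T(s-\kappa)+O(s^2).
\]
The natural hypothesis $T(s)\le C3^{s/3}$ does not survive induction, because $\kappa=3$ leaves no room for the additive term. Tomita et al.\ therefore prove $T(s)\le C3^{s/3}-Q(s)$ for a quadratic $Q$. They choose $C$ and the coefficients of $Q$ so that the induction closes for every $\kappa$.

\subsection{Our Contributions}

\textbf{A Direct Proof:} We count the calls of each size separately, and bring in their cost only afterwards. The count satisfies a recurrence with no additive term, so the natural hypothesis works as it stands (Lemma~\ref{lem:count}). The work bound is then a convergent series (Theorem~\ref{thm:main}). There is no correction polynomial and there are no constants to choose. Section~\ref{sec:bounds} contains the whole replacement for the two results imported from~\cite{TTT06}.

\textbf{Independence of the Implementation:} Any cost per call that is polynomial in the size of that call gives the same bound by the same proof. Hence there is no need to check that a parallel call matches the cost of a sequential one.

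The algorithm and the bounds are those of~\cite{DST18}. As in~\cite{TTT06}, the output is in tree form, and Section~\ref{sec:prelims} explains why the bounds need such a convention.

\textbf{Roadmap.} Section~\ref{sec:related} credits earlier work and Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:algo} states the algorithm and proves the bounds, and Section~\ref{sec:conclude} concludes.

\section{Related Work}
\label{sec:related}

\textbf{Sequential MCE:} Backtracking with a pivot goes back to Bron and Kerbosch~\cite{BK73}. The closest earlier analysis is that of Tomita et al.~\cite{TTT06}. Lemma~\ref{lem:shrink} below is their observation, and we reprove it. Eppstein, L\"offler, and Strash~\cite[Lemma~5]{ELS10} quote their solution of the recurrence in order to treat graphs of small degeneracy. Naud\'e~\cite{N16} extends the $O(3^{n/3})$ bound to further pivot rules; we have not compared our proof with his. Kobayashi and Kurita~\cite{KK26} show that the standard pivot rule is not output-polynomial. Optimality in this paper always refers to the worst case over $n$-vertex graphs.

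\textbf{Parallel MCE:} The journal version~\cite{DST20} of~\cite{DST18} relies on the same two results of~\cite{TTT06}. Besta et al.~\cite{B+21} obtain parallel bounds in terms of degeneracy by building on~\cite{ELS10}.

\textbf{Counting in Search Trees:} The case $j=0$ of Lemma~\ref{lem:count} is essentially the short inductive proof of the Moon--Moser bound. See Wood~\cite{W11}, who also credits Kratsch and Vatter, and see Clinch et al.~\cite{CGMW26} for a recent use of such leaf counts. It is also a known principle that the many small calls of an exponential search can absorb the polynomial overhead of the large ones. Eppstein~\cite[proof of Theorem~2]{E03} invokes it, without a calculation, for a different algorithm that lists independent sets. A related effect underlies the interleaving method of Niedermeier and Rossmanith~\cite{NR00}. We claim neither idea. Our contribution is to note that the leaf-counting induction works unchanged at every size $j$, and that this gives a complete proof for \partomita.

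\section{Preliminaries}
\label{sec:prelims}

Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ vertices and largest clique size $M$. We write $\Gamma(v)$ for the set of neighbors of $v$. Since $v\notin\Gamma(v)$, every vertex counts as a non-neighbor of itself.

\textbf{Parallel Cost Model:} As in~\cite{DST18}, we use the work-depth model on a CRCW PRAM, with nested parallel loops. \emph{Work} counts all operations, and \emph{depth} is the length of a longest chain of operations that depend on one another. We use the following textbook primitives~\cite{J92}. On an array of length $t\ge 2$, a sum, a maximum, or all prefix sums can be found with work $O(t)$ and depth $O(\log t)$. The same cost covers starting and joining $t$ loop iterations. It also covers \emph{filtering}, which extracts in order the entries that pass a constant-time test, and gives each its new position.

\textbf{Input and Output:} We first build the adjacency matrix of $G$. This takes work $O(n^2)=O(3^{n/3})$ and depth $O(\log n)$. Vertex sets are arrays, except for the current clique $K$, which is a linked list. We form $K\cup\{q\}$ by creating one cell that holds $q$ and points to $K$, and we report a clique by its pointer. Both operations take constant time, and the reported cliques form a tree of shared lists.

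This is the parallel counterpart of the tree-form output of~\cite{TTT06}, and a convention of this kind is implicit in~\cite{DST18}. Indeed, for $3\mid n$ let $H_n$ be the complete multipartite graph with $n/3$ parts of size three. It has $3^{n/3}$ maximal cliques, each of size $n/3$, so no algorithm can write them all out in full with work $O(3^{n/3})$. If full lists are wanted, following the pointers adds $O(M)$ work per clique and $O(M)$ to the depth.

\section{Analysis of the Parallel MCE Algorithm}
\label{sec:algo}

We first recall \partomita and check its cost per call and its correctness. Both checks are routine, and are included to keep the paper self-contained. We then count the calls.

\subsection{Algorithm \partomita}

Algorithm~\ref{algo:partomita} restates the algorithm of~\cite{DST18}, with its pivot subroutine written as one line. A call receives a clique $K$ and two disjoint sets: $\cand$, whose vertices it may add to $K$, and $\fini$, whose vertices it may not. The first call is $\partomita(\emptyset,V,\emptyset)$. Ties in the choice of the pivot are broken arbitrarily. The array $\ext$ follows the order in which $V$ is listed, which is also arbitrary.

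\begin{algorithm}
\DontPrintSemicolon
\caption{$\partomita(K,\cand,\fini)$, from~\cite{DST18}}
\label{algo:partomita}
\If{$\cand\cup\fini=\emptyset$}{report $K$ and return\;}
$\pivot\gets$ a vertex $u\in\cand\cup\fini$ with largest $|\cand\cap\Gamma(u)|$\;
$\ext[1..\kappa]\gets\cand\setminus\Gamma(\pivot)$\;
\ParFor{$i\in[1..\kappa]$}{
  $q\gets\ext[i]$\;
  $\cand_q\gets(\cand\setminus\ext[1..i-1])\cap\Gamma(q)$\;
  $\fini_q\gets(\fini\cup\ext[1..i-1])\cap\Gamma(q)$\;
  $\partomita(K\cup\{q\},\cand_q,\fini_q)$\;
}
\end{algorithm}

For a given call, put $S=\cand\cup\fini$, and define the \emph{size} of the call to be $s=|S|$. Its \emph{children} are the $\kappa$ calls that it makes directly. The child for $q$ moves some vertices from $\cand$ to $\fini$ and then keeps only neighbors of $q$. Its two sets are therefore disjoint, and their union is
\begin{equation}
\label{eq:child}
S_q=S\cap\Gamma(q).
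\end{equation}
Since $q\in S\setminus\Gamma(q)$, each child is strictly smaller than its parent. Induction from the first call, using~\eqref{eq:child}, also shows that \emph{$K$ is always a clique and $S$ is the set of vertices adjacent to all of $K$}.

\begin{lemma}
\label{lem:local}
Apart from its children, a call of size $s$ has work $O((s+1)^2)$ and depth $O(\log n)$.
\end{lemma}

\begin{IEEEproof}
The case $s=0$ takes constant time. Otherwise, the pivot is found by $s$ sums of matrix entries and one maximum. Filtering $\cand$ gives $\ext$, together with the position in $\ext$ of each vertex kept. Using these positions and the matrix, each $\cand_q$ and $\fini_q$ is obtained by filtering $S$. In all, we apply $O(s)$ primitives to arrays of length at most $s$, in a constant number of parallel rounds.
\end{IEEEproof}

\begin{lemma}
\label{lem:correct}
A call and its descendants report exactly the maximal cliques $C$ of $G$ with $K\subseteq C\subseteq K\cup\cand$, each once.
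\end{lemma}

\begin{IEEEproof}
We use induction on $s$. If $s=0$, then $K$ is maximal and is the only such clique. Let $s>0$. Each such $C$ meets $\ext$. Otherwise all of $C$ would be adjacent to the pivot, and $C\cup\{\pivot\}$ would be a larger clique. By induction, child $i$ reports, once each, precisely those $C$ that contain $\ext[i]$ and avoid $\ext[1..i-1]$. So $C$ is reported only under the first index $i$ with $\ext[i]\in C$.
\end{IEEEproof}

\subsection{Work and Depth}
\label{sec:bounds}

The pivot rule ensures that a call with many children has small children.

\begin{lemma}
\label{lem:shrink}
If a call of size $s$ has $\kappa$ children, then each child has size at most $s-\kappa$.
\end{lemma}

\begin{IEEEproof}
The pivot has exactly $\kappa$ non-neighbors in $\cand$, and by its choice no vertex of $S$ has fewer. Hence each $q\in\ext$ has at least $\kappa$ non-neighbors in $S$. By~\eqref{eq:child}, none of them is in $S_q$.
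\end{IEEEproof}

We need one numerical fact: $\kappa\le3^{\kappa/3}$ for all integers $\kappa\ge0$. Equivalently, $\kappa^3\le 3^\kappa$. This holds for $\kappa\le3$, and from there on each step multiplies the left side by at most $(4/3)^3<3$.

\begin{lemma}
\label{lem:count}
For every $j\ge0$, the recursion tree rooted at a call of size $s$ contains at most $3^{(s-j)/3}$ calls of size exactly $j$.
\end{lemma}

\begin{IEEEproof}
Fix $j$ and use induction on $s$. Sizes strictly decrease down the tree, so the count is $0$ if $s<j$ and $1$ if $s=j$. If $s>j$, every call counted lies in the tree of one of the $\kappa$ children. By Lemma~\ref{lem:shrink} and induction, the count is at most
\[
\kappa\cdot3^{(s-\kappa-j)/3}\le3^{(s-j)/3}.
\]
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:prelims}, where cliques are reported by pointers, \partomita reports every maximal clique of $G$ exactly once, with work $O(3^{n/3})$ and depth $O(M\log n)$.
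\end{theorem}

\begin{IEEEproof}
Correctness is Lemma~\ref{lem:correct} applied to the first call. That call has size $n$. By Lemmas~\ref{lem:local} and~\ref{lem:count}, the total work of all calls is at most a constant times
\[
\sum_{j=0}^{n}(j+1)^2\,3^{(n-j)/3}
\le 3^{n/3}\sum_{j=0}^{\infty}\frac{(j+1)^2}{3^{j/3}},
\]
and the last series converges.

The clique $K$ gains one vertex at each level of the recursion, so a path from the root contains at most $M+1$ calls. The children of a call run in parallel, and by Lemma~\ref{lem:local} each call on the path adds $O(\log n)$ depth. The depth is therefore $O(M\log n)$.
\end{IEEEproof}

\begin{corollary}
\label{cor:brent}
In the same model, \partomita runs on $P$ processors in time $O(3^{n/3}/P+M\log n)$. If $P=O(3^{n/3}/(M\log n))$, the product of time and processors is $O(3^{n/3})$, which is optimal in the worst case.
\end{corollary}

\begin{IEEEproof}
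Brent's theorem~\cite{B74,J92} says that a computation of work $W$ and depth $D$ can be scheduled on $P$ processors in $O(W/P+D)$ steps. As in~\cite{DST18}, finding the schedule is not charged. Theorem~\ref{thm:main} now gives both upper bounds. For optimality, $H_{3\lfloor n/3\rfloor}$ with at most two isolated vertices added has $\Omega(3^{n/3})$ maximal cliques, and each must be reported.
\end{IEEEproof}

Corollary~1 of~\cite{DST18} prints the time as $O(3^{n/3}/(M\log n)+P)$, with $P$ and the depth interchanged. That expression fails for $P=1$ on $H_n$. The form above is the one that their proof goes on to use.

\textbf{Other Implementations:} Lemmas~\ref{lem:shrink} and~\ref{lem:count} concern only the shape of the recursion tree. Suppose that an implementation spends work at most $f(s)$ on a call of size $s$, apart from its children. Then its calls have total work at most
\[
3^{n/3}\sum_{j=0}^{n}f(j)\,3^{-j/3},
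\]
which is $O(3^{n/3})$ for every polynomial $f$. This covers the hash sets of~\cite{DST18}, with the constant-time operations assumed there. It also covers \tomita itself, which visits the same tree sequentially, so the time bound of~\cite{TTT06} follows as well.

\section{Conclusion}
\label{sec:conclude}

We proved the work and depth bounds of \partomita from one estimate: at most $3^{(n-j)/3}$ calls have size $j$. On $H_n$ the estimate is exact for every $j\le n$ divisible by three, and at $j=0$ it gives the Moon--Moser upper bound of $3^{n/3}$ maximal cliques. We leave two questions: (1)~Can the depth be made polylogarithmic in $n$ on all graphs while the work remains $O(3^{n/3})$? (2)~For which other enumeration algorithms does counting calls by size remove a polynomial factor from the known bound?

\end{document}
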